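\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\ks}{k_*}
\newcommand{\ts}{\theta^*}
\newcommand{\tb}{\bar\theta}
\newcommand{\pb}{\bar p}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
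\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{Local Minima of Gaussian Mixture Models without Separation:\\ Structure and Optimal Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local minima of the population negative log-likelihood when $k$ equally weighted Gaussians are fitted to a mixture of $\ks$, all with covariance $\sigma^2I_d$. Chen, Song, Xi and Zhang showed that, under a strong separation condition, each local minimum splits into one-fits-many blocks, many-fit-one blocks and a set of non-associated centers. We prove such a decomposition with no separation condition and no non-associated centers. Its error is $O\big(\sigma(\ks/\sqrt{\log\ks}+\sqrt{\log k})\big)$, independently of the dimension and of the true means. Two constructions show that this order is optimal for all sufficiently large $k\ge\ks$. It is therefore also the exact order of the separation needed to make the error a small fraction of the distance between true means; the conjectured order $\sigma\sqrt{\ks}$ is not enough. Finally, we show that the error drops to $O(\sigma\varepsilon^{-1}\sqrt{\ks\log(k\ks)})$ once an $\varepsilon$-fraction of the mixture is set aside.
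\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Gaussian mixture models (GMMs) are usually fitted by running a local method, such as the EM algorithm, on the likelihood. The objective is non-convex. With three or more components it can have spurious local minima, even with infinitely many samples and well-separated means \cite{jin}. What a local method tells us about the data thus depends on what these minima look like.

Chen, Song, Xi and Zhang \cite{chen} found that they are built from two kinds of pieces. Either one fitted center sits near the average of a group of true means (\emph{one-fits-many}), or a group of fitted centers sits near one true mean (\emph{many-fit-one}). Their theorem needs a separation that grows polynomially in both the number $\ks$ of true components and the number $k$ of fitted ones. Its error bound grows with the width of the cells of the solution, and it leaves room for \emph{non-associated} centers whose location is not described. This leads to the question studied here:
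\begin{quote}
\emph{How far can a local minimum be from a union of one-fits-many and many-fit-one blocks, and how much separation does this structure require?}
\end{quote}

\subsection{Our Contributions}

The answer is governed by the quantity
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{\ks}{\sqrt{\log\ks}}+\sqrt{\log k}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, applies to every choice of true means. At every local minimum, all fitted centers and all true means can be arranged in blocks of the two kinds with error $O(\sigma\Gamma)$. For $k=\ks$ the comparison with \cite[Theorem~2]{chen} is as follows. Here $\dmin$ is the smallest distance between true means, and $D_{\mathrm{cell}}$ is the largest distance from a true mean to its nearest fitted center.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & Chen et al.\ \cite{chen} & Theorem~\ref{thm:main}\\
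\hline
Required $\dmin/\sigma$ & $\ks^5+\ks^3\sqrt{D_{\mathrm{cell}}/\sigma}$ & none\\
Error divided by $\sigma$ (for $D_{\mathrm{cell}}\ge\sigma$) & $\ks^3\sqrt{D_{\mathrm{cell}}/\sigma}$ & $\ks/\sqrt{\log\ks}$\\
Non-associated centers & allowed & none\\
\hline
\end{tabular}
\end{center}
The last line was conjectured in \cite[Section~4.2]{chen}.

Theorem~\ref{thm:lower} shows that neither term of $\Gamma$ can be reduced. The first term persists even when the separation is exponentially large in $\ks$. It was also conjectured in \cite{chen} that a separation of order $\sigma\sqrt{\ks}$ is enough. If the error is to be small compared with $\dmin$, this is false, and the threshold has order $\sigma\Gamma$. Theorem~\ref{thm:most} recovers the conjectured scale, up to a logarithmic factor, for all but a small fraction of the components.

\subsection{Related Work}

Jin et al.\ \cite{jin} constructed spurious local minima of the population likelihood. The one-fits-many and many-fit-one description was developed by Qian, Zhang and Chen \cite{qian} for $k$-means and by Chen et al.\ \cite{chen} for the likelihood. To our knowledge, Theorem~2 of \cite{chen} is the strongest structure theorem in the literature for general $k$ and $\ks$. It serves, for example, as the starting point of Mena's study of an entropic optimal transport loss \cite{mena}. For three equally spaced components on the line, \cite[Theorem~3]{chen} gives exponentially small errors.

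A second line of work lets the mixing weights vary. Zhou et al.\ \cite{zhou} prove global convergence of over-parameterized gradient EM on separated mixtures, and Zhang et al.\ \cite{zhang} study how much separation such dynamics need in high dimension. Balanov and Bendory \cite{balanov} show that free weights remove all spurious local optima in dimension one when $k\ge\ks$. These results do not describe the local minima of the fixed-weight objective.

Our proofs borrow several ideas. Using second-order optimality to limit the mass on the boundary of a cell, and then passing from boundary to volume, is the strategy of \cite{qian,chen}. We carry out the second step with the Gaussian isoperimetric inequality \cite{borell,sudakov}. Rounding a fractional assignment through a bipartite matching is a standard device; see, e.g., \cite{shmoys}. In the lower bounds, trapping a minimizer in a region and decoupling distant groups of components follow \cite{jin}.

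\subsection{Organization}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:prelim} collects basic estimates. The results are stated in Section~\ref{sec:main}, and open problems are listed in Section~\ref{sec:disc}. Sections~\ref{sec:pf-prelim}, \ref{sec:pf-main} and \ref{sec:pf-lower} prove the basic estimates, the upper bounds and the lower bounds, respectively. Five supporting propositions are proved in the Appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. Logarithms are natural. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. The index $s$ refers to true components and $i,j$ to fitted centers.

\subsection{Gaussian Mixture Models and Maximum Likelihood Estimation}

Let $\phi_u$ be the density of $\mathcal N(u,\sigma^2I_d)$. The true means are $\ts_1,\dots,\ts_{\ks}\in\R^d$. We write $\E_s,\P_s$ for expectation and probability when $\sx$ has density $\phi_{\ts_s}$, and $\E_*=\ks^{-1}\sum_s\E_s$. For fitted centers $\B=(\beta_1,\dots,\beta_k)$, the population negative log-likelihood is
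\[
L(\B)=-\E_*\Big[\log\frac1k\sum_{i\in[k]}\phi_{\beta_i}(\sx)\Big].
\]
Let $\dmin=\min_{s\ne s'}\|\ts_s-\ts_{s'}\|$, which may be zero. For nonempty $\cS\subseteq[\ks]$ let $\tb(\cS)=|\cS|^{-1}\sum_{s\in\cS}\ts_s$. We assume $k,\ks\ge2$ throughout. If $k=1$ or $\ks=1$, the only stationary point has every center at $\tb([\ks])$ \cite[Corollaries~3 and~4]{chen}.

\section{Preliminary Analysis}\label{sec:prelim}

By rescaling, we take $\sigma=1$ in this section and in all proofs.

\subsection{Coefficients of Association and Optimality Conditions}

As in \cite{chen}, let $\psi_i=\phi_{\beta_i}/\sum_j\phi_{\beta_j}$ and $\Psi_i=\psi_i(\sx)$. Define
\begin{gather*}
R_{si}=\|\ts_s-\beta_i\|,\qquad p_{si}=\E_s[\Psi_i],\qquad \pb_{si}=\min\{p_{si},1-p_{si}\},\\
w_{si}=\E_s[\Psi_i(1-\Psi_i)],\qquad m_i=\sum_s p_{si}.
\end{gather*}
Thus $p_{si}$ is the share of component $s$ taken by center $i$, and $m_i$ is the total mass of that center. We have $\sum_ip_{si}=1$, $\sum_im_i=\ks$ and $0<w_{si}\le\pb_{si}$.

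Differentiating $L$ (see \cite[Lemmas~1 and~2]{chen}) shows that $\B$ is stationary if and only if
\begin{equation}\label{eq:first}
\sum_s\E_s[\Psi_i(\sx-\beta_i)]=0\qquad\text{for all }i.
\end{equation}
For $V=(v_1,\dots,v_k)$ and $y_i=\langle\sx-\beta_i,v_i\rangle$, the Hessian is given by
\begin{equation}\label{eq:hess}
\ks\,\nabla^2L(\B)[V,V]=\sum_im_i\|v_i\|^2-\sum_s\E_s\Big[\sum_i\Psi_iy_i^2-\Big(\sum_i\Psi_iy_i\Big)^2\Big].
\end{equation}
Moving one center at a time, we see that a local minimizer satisfies
\begin{equation}\label{eq:second}
\sum_s\E_s\big[\Psi_i(1-\Psi_i)\langle\sx-\beta_i,v\rangle^2\big]\le m_i\qquad\text{for all $i$ and all unit vectors $v$.}
\end{equation}

\subsection{Bounds on the Strength of Association}

The next two lemmas hold for every $\B$ and are proved in Section~\ref{sec:pf-prelim}. Under $\E_s$ we write $\sz=\sx-\ts_s$, a standard Gaussian vector.

\begin{lemma}[Elementary bounds]\label{lem:basic}
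For all $s,i,j$:
\begin{enumerate}
\item[(a)] $p_{si}\ge k^{-1}e^{-R_{si}^2/4}$.
\item[(b)] If $R_{sj}\ge R_{si}$, then $p_{sj}\le e^{-(R_{sj}-R_{si})^2/8}$.
\item[(c)] If $0\le g\le1$, $a=\E_s[g(\sx)]>0$ and $\|v\|=1$, then
\[
\E_s[g(\sx)\langle\sz,v\rangle^2]\le4a\log(2/a),\qquad \big|\E_s[g(\sx)\langle\sz,v\rangle]\big|\le2a\sqrt{\log(2/a)}.
\]
\end{enumerate}
\end{lemma}

Since $\nabla\psi_i=\psi_i\sum_j\psi_j(\beta_i-\beta_j)$, Jensen's inequality gives
\begin{equation}\label{eq:grad}
\|\nabla\psi_i\|^2\le\sum_{j\ne i}\psi_i\psi_j\|\beta_i-\beta_j\|^2.
\end{equation}
We measure the boundary of the soft cell of center $i$ by
\[
\cL_i=\{x:\tfrac12\le\psi_i(x)\le\tfrac34\},\qquad F_{si}=\E_s\big[\|\nabla\psi_i(\sx)\|^2\,\ind\{\sx\in\cL_i\}\big].
\]

\begin{lemma}[Isoperimetric bound]\label{lem:iso}
For all $s,i$,
\[
\pb_{si}\lesssim w_{si}+\sqrt{\frac{w_{si}F_{si}}{\log(1/\pb_{si})}}.
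\]
\end{lemma}

\section{Main Results: Structure of Local Minima without Separation}\label{sec:main}

\subsection{Main Theorem Statement}

\begin{definition}[Simple decomposition]
Let $\cT\subseteq[k]$ and $\cS\subseteq[\ks]$. A \emph{simple decomposition} of $(\cT,\cS)$ is a list of pairs of nonempty sets $(\cT_a,\cS_a)$, called \emph{blocks}, such that the $\cT_a$ partition $\cT$, the $\cS_a$ partition $\cS$, and each block has $|\cT_a|=1$ or $|\cS_a|=1$. Its \emph{error} at $\B$ is
\[
\max_a\max_{i\in\cT_a}\|\beta_i-\tb(\cS_a)\|.
\]
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
There is a universal constant $C$ with the following property. Let $d\ge1$ and $k,\ks\ge2$, let the true means be arbitrary, and let $\B$ be a local minimizer of $L$. Then $([k],[\ks])$ has a simple decomposition such that, with $\Gamma$ as in \eqref{eq:Gamma}:
\begin{enumerate}
\item (Approximation error) $\|\beta_i-\tb(\cS_a)\|\le C\sigma\Gamma$ for every block $a$ and every $i\in\cT_a$.
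\item (Proximity) $\|\ts_s-\beta_i\|\le\min_j\|\ts_s-\beta_j\|+C\sigma\Gamma$ whenever $i\in\cT_a$ and $s\in\cS_a$.
\item (Mutual exclusiveness) If in addition $\dmin>C\sigma\Gamma$, then centers in different blocks are distinct.
\end{enumerate}
\end{theorem}

\subsection{Implications and Discussions of Theorem~\ref{thm:main}}

\paragraph{Separation.}
Separation is needed only to compare the error with the distance between true means. The error is at most $\dmin/100$ as soon as $\dmin\ge100C\sigma\Gamma$. Neither the diameter of the mixture nor the solution $\B$ enters this condition.

\paragraph{Over-parameterization.}
The separation required in \cite{chen} grows at least like $k^4$. In Theorem~\ref{thm:main}, the number of fitted centers does not affect the order of the bound until $\log k$ exceeds $\ks^2/\log\ks$.

\paragraph{Second-order stationary points.}
The proof uses only \eqref{eq:first} and \eqref{eq:second}, so the theorem holds at every second-order stationary point.

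\paragraph{Proof ideas.}
Suppose that center $i$ takes a share $p\le1/2$ of a component at a large distance $R$. By isoperimetry, the boundary of its cell has Gaussian area at least of order $p\sqrt{\log(1/p)}$. This creates negative curvature of order $Rp\sqrt{\log(1/p)}$, which by \eqref{eq:second} must be offset by the mass $m_i$. The masses add up to $\ks$. Once $R\gg\ks/\sqrt{\log\ks}$, it follows that no component can be divided into tiny shares among distant centers. A second estimate, which charges the boundary to the neighboring centers, shows that no center can draw most of its mass from minority shares of distant components. The matrix $(p_{si})$ can then be rounded to a simple decomposition by a matching argument.

\subsection{Optimality of the Approximation Error Bound}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $k_0$ such that the following hold.
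\begin{enumerate}
\item[(a)] Let $k\ge\ks\ge k_0$ and $\ks/(5\sqrt{\log\ks})\le\Delta/\sigma\le e^{\ks}$. There are a mixture in dimension at most $\ks$ with $\dmin=\Delta$, a local minimizer $\B$, and a component $s$ such that
\[
\|\beta_i-\tb(\cS)\|\ge\frac{\sigma\ks}{30\sqrt{\log\ks}}\qquad\text{for all $i\in[k]$ and all $\cS\ni s$.}
\]
\item[(b)] Let $\ks\ge2$ and $k\ge\max\{2\ks,k_0\}$. There are a mixture on the line with $\dmin\ge\sigma\sqrt{\log k}$, a local minimizer $\B$, and a center $i$ such that
\[
|\beta_i-\tb(\cS)|\ge\dmin/50\qquad\text{for all nonempty }\cS\subseteq[\ks].
\]
\end{enumerate}
\end{theorem}

Let $k\ge\max\{\ks,2k_0\}$. If (a) does not apply, then (b) does and $\Gamma\lesssim\sqrt{\log k}$. If (b) does not apply, then (a) does and $\Gamma\lesssim\ks/\sqrt{\log\ks}$. Moreover, the smallest $\Delta$ in (a) gives error at least $\dmin/6$. Hence, for these $k$ and $\ks$, both of the following have exact order $\sigma\Gamma$:
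\begin{itemize}
\item the worst-case error of the best simple decomposition of a local minimizer;
\item the least separation that guarantees error at most $\dmin/100$.
\end{itemize}

Part (a) concerns a true component that fits in no block, so allowing non-associated centers does not help. It also rules out any general error bound of the form $\sigma\,\mathrm{poly}(k,\ks)\,(\sigma/\dmin)^c$ with $c>0$.

\subsection{A Smaller Error for Most Components}

The obstruction in Theorem~\ref{thm:lower}(a) is a single component. Setting a few components aside improves the bound by a polynomial factor when $k$ is polynomial in $\ks$.

\begin{theorem}[Structure of most of the mixture]\label{thm:most}
In the setting of Theorem~\ref{thm:main}, for every $\varepsilon\in(0,1)$ there are sets $\cT_0\subseteq[k]$ and $\cS_0\subseteq[\ks]$ with
\[
\sum_{i\in\cT_0}\E_*[\Psi_i]\le\varepsilon,\qquad|\cS_0|\le\varepsilon\ks,
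\]
such that $([k]\setminus\cT_0,[\ks]\setminus\cS_0)$ has a simple decomposition with error at most $C\sigma\varepsilon^{-1}\sqrt{\ks\log(k\ks)}$, where $C$ is universal.
\end{theorem}

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case accuracy of the one-fits-many and many-fit-one description in the exactly and over-parameterized regimes. Several questions remain. We do not know the optimal error when $k\ll\ks$. The construction for the term $\ks/\sqrt{\log\ks}$ is high-dimensional, so better bounds may hold in fixed dimension. We also do not claim that the rate in Theorem~\ref{thm:most} is optimal. Finally, all our results concern the population likelihood with equal weights, and finite samples and unequal weights would need further work.

\section{Deferred Proofs from Section~\ref{sec:prelim}}\label{sec:pf-prelim}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
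(a) By Cauchy--Schwarz,
\[
e^{-R_{si}^2/4}=\Big(\int\sqrt{\phi_{\beta_i}\phi_{\ts_s}}\Big)^2\le\int\psi_i\phi_{\ts_s}\cdot\int\sum_j\phi_{\beta_j}=kp_{si}.
\]

(b) We have $\log(\Psi_j/\Psi_i)=\langle\sz,\beta_j-\beta_i\rangle-(R_{sj}^2-R_{si}^2)/2$ and $\|\beta_j-\beta_i\|\le R_{sj}+R_{si}$. For $t\in[0,1]$ it follows that
\begin{equation}\label{eq:mgf}
p_{sj}\le\E_s[(\Psi_j/\Psi_i)^t]\le\exp\Big(\frac{t^2}2(R_{sj}+R_{si})^2-\frac t2(R_{sj}^2-R_{si}^2)\Big).
\end{equation}
The claim is trivial if $R_{sj}=R_{si}$. Otherwise take $t=(R_{sj}-R_{si})/(2(R_{sj}+R_{si}))$.

(c) Jensen's inequality for the probability measure $a^{-1}g\,d\P_s$ gives
\[
\exp\Big(\frac{\E_s[g(\sx)\langle\sz,v\rangle^2]}{4a}\Big)\le\frac1a\E_s\big[e^{\langle\sz,v\rangle^2/4}\big]=\frac{\sqrt2}a.
\]
This proves the first bound, and the second follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
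Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. The Gaussian isoperimetric inequality \cite{borell,sudakov} states that a Borel set of Gaussian measure $u$ has Gaussian boundary measure at least $I(u)$. With the coarea formula it gives, for every Lipschitz function $g$,
\begin{equation}\label{eq:coarea}
\E_s\|\nabla g(\sx)\|\ge\int_{\R}I\big(\P_s(g(\sx)>t)\big)\,dt.
\end{equation}
The function $I$ is symmetric about $1/2$. On $(0,1/2]$ it is increasing and satisfies $I(u)\gtrsim u\sqrt{\log(1/u)}$.

Drop the indices $s,i$ from $p,\pb,w,F$. We may assume $\pb>8w$. For $t\in[1/2,3/4]$ we have $|\ind\{\psi_i>t\}-\psi_i|\le4\psi_i(1-\psi_i)$ pointwise. Hence $|\P_s(\Psi_i>t)-p|\le4w<\pb/2$, and so $\P_s(\Psi_i>t)\in[\pb/2,1-\pb/2]$. Apply \eqref{eq:coarea} to $\psi_i$ truncated to the range $[1/2,3/4]$:
\[
\pb\sqrt{\log(1/\pb)}\lesssim\tfrac14I(\pb/2)\le\E_s\big[\|\nabla\psi_i(\sx)\|\ind\{\sx\in\cL_i\}\big]\le\sqrt{\P_s(\cL_i)F}.
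\]
Finally, $\P_s(\cL_i)\le16w/3$ because $\psi_i(1-\psi_i)\ge3/16$ on $\cL_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (the Main Theorem) and Theorem~\ref{thm:most}}\label{sec:pf-main}

Throughout this section and the Appendix, $\B$ satisfies \eqref{eq:first} and \eqref{eq:second}, and $r$ is a radius with
\begin{equation}\label{eq:r}
r\ge C_0\sqrt{\ks+\log k}.
\end{equation}
Here $C_0$ is a sufficiently large universal constant. \emph{The constants hidden in $\lesssim$ do not depend on $C_0$.}

\subsection{A Master Theorem}

\begin{theorem}[Master theorem]\label{thm:master}
Assume \eqref{eq:r}.
\begin{enumerate}
\item If $r\ge C_0\ks/\sqrt{\log\ks}$, then $([k],[\ks])$ has a simple decomposition with error at most $44r$, in which $R_{si}\le\min_jR_{sj}+6r$ whenever $s$ and $i$ share a block. If also $\dmin>4r$, then equal centers share a block.
\item If $r^2\ge\ks\log(k\ks)$, then there are sets $\cT_0,\cS_0$ with
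\[
|\cS_0|+\sum_{i\in\cT_0}m_i\lesssim\frac{\ks\sqrt{\ks\log\ks}}r
\]
such that $([k]\setminus\cT_0,[\ks]\setminus\cS_0)$ has a simple decomposition with error at most $44r$.
\end{enumerate}
\end{theorem}

We use the following terminology. A component $s$ is \emph{covered} if $\min_iR_{si}\le r$, and \emph{remote} otherwise. A pair $(s,i)$ is \emph{local} if $s$ is covered and $R_{si}\le2r$; we then call $s$ and $i$ \emph{partners}. Every non-local pair has $R_{si}>r$. Put
\[
\cO_i=\{s\text{ remote}:p_{si}>\tfrac12\},\qquad n_i=\sum_{s:\,(s,i)\text{ local}}p_{si},\qquad\mu_i=\sum_{s:\,(s,i)\text{ non-local}}\pb_{si}.
\]
The sets $\cO_i$ are disjoint. If $s$ is covered and $(s,i)$ is non-local, then $p_{si}\le e^{-r^2/8}<1/2$ by Lemma~\ref{lem:basic}(b). Therefore
\begin{equation}\label{eq:nonlocal}
\big|p_{si}-\ind\{s\in\cO_i\}\big|=\pb_{si}\quad\text{for all non-local }(s,i),\qquad\text{and}\qquad m_i\le n_i+|\cO_i|+\mu_i.
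\end{equation}

\subsection{Proof of Theorem~\ref{thm:master}}

\subsubsection{Five Preparatory Propositions}

The first two propositions bound the boundary of a cell, first by the mass of its own center and then by the masses of its neighbors.

\begin{proposition}[Distant pairs]\label{prop:far}
If $R_{si}>r$, then $w_{si}R_{si}^2\lesssim m_i$ and $F_{si}\lesssim m_i$. Consequently, by Lemma~\ref{lem:iso},
\begin{equation}\label{eq:key}
\pb_{si}R_{si}\lesssim\frac{m_i}r+\sqrt{\frac{m_iF_{si}}{\log(1/\pb_{si})}}\lesssim\frac{m_i}r+\frac{m_i}{\sqrt{\log(1/\pb_{si})}}\lesssim m_i.
\end{equation}
\end{proposition}

\begin{proposition}[Total boundary of a cell]\label{prop:total}
For every $i$, $\sum_sF_{si}\le4\ks$.
\end{proposition}

The next two propositions turn stationarity into a decomposition.

\begin{proposition}[Balance]\label{prop:balance}
For every $i$, $\big\|\sum_{s\in\cO_i}(\ts_s-\beta_i)\big\|\le6rm_i$.
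\end{proposition}

\begin{proposition}[Rounding]\label{prop:round}
Let $\cG\subseteq[k]$, and let $\cW_i\supseteq\cO_i$, $i\in\cG$, be disjoint sets of remote components. Suppose that
\[
\mu_i\le m_i/2\qquad\text{and}\qquad\Big\|\sum_{s\in\cW_i}(\ts_s-\beta_i)\Big\|\le7rm_i\qquad\text{for all }i\in\cG.
\]
Let $\cC$ be the set of components with a partner in $\cG$. Then $(\cG,\cC\cup\bigcup_{i\in\cG}\cW_i)$ has a simple decomposition such that:
\begin{enumerate}
\item[(a)] its error is at most $44r$;
\item[(b)] if $s$ and $i$ share a block, then $s\in\cW_i$ or $R_{si}\le6r$;
\item[(c)] if $\cW_i=\cW_j=\emptyset$ and $i,j$ have the same unique partner, then $i$ and $j$ share a block.
\end{enumerate}
\end{proposition}

The last proposition is needed only for the second claim of Theorem~\ref{thm:master}.

\begin{proposition}[Total shared mass]\label{prop:shared}
If $r^2\ge\ks\log(k\ks)$, then $\sum_i\mu_i\lesssim\ks\sqrt{\ks\log\ks}/r$.
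\end{proposition}

\subsubsection{Completing the Proof of Theorem~\ref{thm:master}}

\begin{proof}[Proof of Claim 1]
By \eqref{eq:r}, $\log r\ge\frac12\log\ks$. The hypothesis on $r$ thus gives
\begin{equation}\label{eq:small}
\ks r^{-1/8}\lesssim\frac{\ks}{\sqrt{\log r}}\le\frac{\sqrt2\,r}{C_0}.
\end{equation}
We also record a special case of \eqref{eq:key}:
\begin{equation}\label{eq:tiny}
R_{si}>r\ \text{ and }\ \pb_{si}\le r^{-1/4}\quad\Longrightarrow\quad\pb_{si}R_{si}\lesssim\frac{m_i}{\sqrt{\log r}}.
\end{equation}

\medskip\noindent\emph{Step 1: $\mu_i\le m_i/2$ for every $i$.}
Let $M_i=\sum_{s:R_{si}>r}\pb_{si}R_{si}$, so that $\mu_i\le M_i/r$. Proposition~\ref{prop:total} and Cauchy--Schwarz give $\sum_s\sqrt{F_{si}}\le2\ks$. Summing the first inequality in \eqref{eq:key}, we get
\begin{equation}\label{eq:M}
M_i\lesssim\ks m_i\big(r^{-1}+m_i^{-1/2}\big).
\end{equation}
If $m_i\ge\sqrt r$, this yields $M_i\lesssim\ks m_ir^{-1/4}$. If $m_i<\sqrt r$, then \eqref{eq:key} gives $\pb_{si}\lesssim r^{-1/2}$ whenever $R_{si}>r$. For large $C_0$ this means $\pb_{si}\le r^{-1/4}$, and \eqref{eq:tiny} yields $M_i\lesssim\ks m_i/\sqrt{\log r}$. In both cases $\mu_i\lesssim m_i/C_0$ by \eqref{eq:small}, which suffices.

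\medskip\noindent\emph{Step 2: every remote $s$ has $\max_ip_{si}>r^{-1/4}$.}
Otherwise $\pb_{si}=p_{si}\le r^{-1/4}$ for all $i$. Then \eqref{eq:tiny} and \eqref{eq:small} give
\[
1=\sum_ip_{si}\lesssim\sum_i\frac{m_i}{r\sqrt{\log r}}=\frac{\ks}{r\sqrt{\log r}}\le\frac{\sqrt2}{C_0},
\]
which is impossible for large $C_0$.

\medskip\noindent\emph{Step 3: assigning the remote components.}
Assign each remote $s$ to one center $i$ maximizing $p_{si}$, and let $\cW_i$ be the set assigned to $i$. Then $\cO_i\subseteq\cW_i$. By Step~2, each $s\in\cW_i\setminus\cO_i$ has $\pb_{si}=p_{si}>r^{-1/4}$. Hence \eqref{eq:key} shows that
\begin{equation}\label{eq:heavy}
\cW_i\ne\cO_i\quad\Longrightarrow\quad m_i\gtrsim r^{3/4}.
\end{equation}
In that case \eqref{eq:M} and \eqref{eq:small} give
\[
\sum_{s\in\cW_i\setminus\cO_i}R_{si}\le r^{1/4}M_i\lesssim\ks m_ir^{-1/8}\lesssim\frac{rm_i}{C_0}.
\]
So this sum is at most $rm_i$. With Proposition~\ref{prop:balance} and Step~1, the hypotheses of Proposition~\ref{prop:round} hold for $\cG=[k]$. Every covered component has a partner, so we obtain a simple decomposition of $([k],[\ks])$ with error at most $44r$.

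\medskip\noindent\emph{Step 4: proximity and exclusiveness.}
If $s\in\cW_i$, then $p_{si}\ge1/k$, and Lemma~\ref{lem:basic}(b) gives $R_{si}-\min_jR_{sj}\le\sqrt{8\log k}\le r$. Together with Proposition~\ref{prop:round}(b), this proves the proximity bound.

Now let $\dmin>4r$ and $\beta_i=\beta_j$ with $i\ne j$. Then $\psi_i=\psi_j\le1/2$, so $\cO_i=\emptyset$. By \eqref{eq:nonlocal} and Step~1, $0<m_i\le2n_i$. Thus $i$ has a partner $s$, which is unique because $\dmin>4r$. It follows that $m_i\le2p_{si}\le1$, and \eqref{eq:heavy} forces $\cW_i=\emptyset$. The same holds for $j$, with the same $s$, and Proposition~\ref{prop:round}(c) applies.
\end{proof}

\begin{proof}[Proof of Claim 2]
Let $\cG=\{i:\mu_i\le m_i/2\}$ and $\cT_0=[k]\setminus\cG$. Then $\sum_{i\in\cT_0}m_i\le2\sum_{i\in\cT_0}\mu_i$. By Proposition~\ref{prop:balance}, we may apply Proposition~\ref{prop:round} with $\cW_i=\cO_i$. Let $\cS_0$ be the set of components that it leaves out. If $s\in\cS_0$ and $i\in\cG$, then $(s,i)$ is non-local and $s\notin\cO_i$, so $p_{si}=\pb_{si}$ by \eqref{eq:nonlocal}. Hence
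\[
|\cS_0|=\sum_{s\in\cS_0}\sum_ip_{si}\le\sum_{i\in\cG}\mu_i+\sum_{i\in\cT_0}m_i\le2\sum_i\mu_i.
\]
Proposition~\ref{prop:shared} completes the proof.
\end{proof}

\subsection{Obtaining Theorems~\ref{thm:main} and~\ref{thm:most} from Theorem~\ref{thm:master}}

For Theorem~\ref{thm:main}, apply Claim~1 with $r=C_0\Gamma$ and set $C=44C_0$. Condition \eqref{eq:r} holds because $\ks/\sqrt{\log\ks}\ge\sqrt{\ks}$. For Theorem~\ref{thm:most}, apply Claim~2 with $r=C_1\varepsilon^{-1}\sqrt{\ks\log(k\ks)}$ and a large universal $C_1\ge2C_0$. Condition \eqref{eq:r} holds because $\ks\log(k\ks)\ge\max\{\ks,\log k\}$. \qed

\section{Proof of Theorem~\ref{thm:lower} (the Lower Bounds)}\label{sec:pf-lower}

Each part rests on a core instance, which we enlarge to the required $k$ and $\ks$ by adding distant components.

\subsection{Adding Distant Components}

Call a bounded open set $U$ a \emph{trap} for a loss $L^0$ if there is a compact set $\Omega\supseteq U$ such that every minimizer of $L^0$ over $\Omega$ lies in $U$.

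\begin{lemma}[Padding]\label{lem:pad}
Let $U$ be a trap for the loss $L^0$ of an instance with $\ks^0$ true and $k^0$ fitted components, and suppose $k-k^0\ge\ks-\ks^0\ge1$. For all large $T$, one can add $\ks-\ks^0$ true means, without changing $\dmin$, so that the loss with $k$ centers has a local minimizer $\B$ with the following properties:
\begin{enumerate}
\item[(i)] $(\beta_1,\dots,\beta_{k^0})\in U$;
\item[(ii)] if $\|\beta_i-\tb(\cS)\|<T$, then either $i\le k^0$ and $\cS$ consists of old components, or $i>k^0$ and $\cS$ is a single new component.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_l=(4\ks)^lT$ for $l\ge0$. Add the means $T_le_1$ for $1\le l\le\ks-\ks^0$. Distribute the new centers among the new means, at least one to each, and confine each to the closed unit ball around its mean. Confine the old centers to $\Omega$. Parametrizing the new centers by their offsets gives a compact domain that does not depend on $T$.

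Regard the old instance as one group, and each new mean with its centers as another. Let $s$ and $i$ belong to the same group. Deleting the centers $j$ of all other groups from $\E_s[\log\sum_j\phi_{\beta_j}(\sx)]$ changes it by at most $\sum_j\E_s[(\Psi_j/\Psi_i)^{1/2}]$, summed over the deleted $j$, because $\log(1+y)\le\sqrt y$. By \eqref{eq:mgf}, this tends to zero uniformly on the domain as $T\to\infty$.

Hence $\ks L$ converges uniformly, up to an additive constant, to $\ks^0L^0+\sum_l\KL(\phi_0\|g_l)$. Here $g_l$ is the equal mixture centered at the offsets of group $l$. Comparing second moments shows that $g_l=\phi_0$ only when these offsets all vanish. So all minimizers of the limit lie in the product of $U$ and the open unit balls. By compactness and uniform convergence, the same holds for $L$ when $T$ is large. Such a minimizer is a local minimizer and satisfies (i).

For (ii), suppose that $|\cS|\ge2$ and that $T_le_1$ is the largest new mean in $\cS$. The first coordinate of $\tb(\cS)$ lies between $4T_{l-1}-O(1)$ and $(T_l+T_{l-1})/2$, where $O(1)$ is independent of $T$. Each center has first coordinate at most $T_{l-1}+1$ or at least $T_l-1$, so it is at distance at least $T$ from $\tb(\cS)$. Every other $\cS$ lies within one group, and then $\tb(\cS)$ is at distance at least $T$ from the centers of the other groups.
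\end{proof}

\subsection{Proof of Part (a): A Component Shared by All Centers}

Put
\[
n=\lfloor\ks/2\rfloor-1,\qquad R=\frac n{4\sqrt{\log n}},\qquad H=\sqrt{\Delta^2-R^2}.
\]
For large $\ks$ we have $R\le H\le e^{3n}$ and $0.3R\ge\ks/(30\sqrt{\log\ks})$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $H$. The core instance has $n$ fitted centers and the $2n+1$ true means
\[
\ts_0=0,\qquad\ts_{j,\pm}=Re_j\pm He_{n+j}\in\R^{2n},\quad j\in[n].
\]
Its minimum separation is $\sqrt{R^2+H^2}=\Delta$.

\paragraph{Step 1: a symmetric stationary point.}
Let $u=e_1+\dots+e_n$ and consider $\beta_i=\alpha e_i+\gamma u$ with $\alpha\in[R/2,2R]$. Then $\psi_i(x)=e^{\alpha x_i}/\sum_{j\le n}e^{\alpha x_j}$ does not depend on $\gamma$. By symmetry, $m_i=2+1/n$ and
\[
\sum_s\E_s[\Psi_i\sx]=A(\alpha)e_i+G(\alpha)u
\]
for continuous functions $A,G$ that do not depend on $i$.

For $s=(j,\pm)$ and $i\ne j$, take $t=R/(2\alpha)\le1$. Then
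\[
p_{si}\le\E_s[(\Psi_i/\Psi_j)^t]=\E_s\big[e^{R(\sx_i-\sx_j)/2}\big]=e^{-R^2/4}.
\]
Hence $\E_s|\Psi_i-\ind\{i=j\}|\le ne^{-R^2/4}$ for all $i$. The moments of $\|\sx\|$ up to order four are $e^{O(n)}$, while $R^2/n\to\infty$. By Cauchy--Schwarz, $\sum_{s\ne0}\E_s[\Psi_i\sx]=2Re_i+o(1)$ in norm. Also $\|\E_0[\Psi_i\sx]\|=o(1)$ by Lemma~\ref{lem:basic}(c), since $p_{0i}=1/n$. Therefore, uniformly in $\alpha$,
\[
\|A(\alpha)e_i+G(\alpha)u-2Re_i\|=o(1).
\]
Subtracting two coordinates gives $A(\alpha)=2R+o(1)$. By the intermediate value theorem, some $\alpha\in[R/2,2R]$ solves $(2+1/n)\alpha=A(\alpha)$. With $\gamma=G(\alpha)/(2+1/n)$, condition \eqref{eq:first} holds. Since $R/n\to0$,
\begin{equation}\label{eq:loc}
\alpha=R+o(1),\qquad\|\beta_i-Re_i\|=o(1).
\end{equation}

\paragraph{Step 2: the Hessian is positive definite.}
In \eqref{eq:hess} we have
\[
\sum_i\Psi_iy_i^2-\Big(\sum_i\Psi_iy_i\Big)^2=\frac12\sum_{i\ne j}\Psi_i\Psi_j(y_i-y_j)^2\le2\sum_i\Psi_i(1-\Psi_i)y_i^2.
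\]
As $m_i>2$, it suffices to show that the left side of \eqref{eq:second} is at most $1$. The terms with $s\ne0$ sum to $o(1)$, by Cauchy--Schwarz as in Step~1. For $s=0$, Gaussian integration by parts gives $\E_0[\Psi_i\sx_i]=\alpha w_{0i}$. By symmetry,
\[
n\alpha w_{0i}=\E_0\Big[\sum_{j\le n}\Psi_j\sx_j\Big]\le\E_0\Big[\max_{j\le n}\sx_j\Big]\le\sqrt{2\log n}.
\]
Thus, for a unit vector $v$,
\[
\E_0[\Psi_i(1-\Psi_i)\langle\sx-\beta_i,v\rangle^2]\le2\|\beta_i\|^2w_{0i}+2\sqrt{3w_{0i}}\le\frac{\sqrt2}2+o(1).
\]
So the stationary point is a strict local minimizer, and every sufficiently small open ball around it is a trap.

\paragraph{Step 3: the component at the origin fits in no block.}
Let $\cS\ni0$ and $i\le n$. If $\cS$ contains $c\in\{0,1,2\}$ of the components $(i,\pm)$, then the $i$-th coordinate of $\tb(\cS)$ is $cR/|\cS|\le cR/(c+1)\le2R/3$. By \eqref{eq:loc}, $\|\beta_i-\tb(\cS)\|>0.3R$ throughout a small trap. Lemma~\ref{lem:pad} with $\ks^0=2n+1$ and $k^0=n$ now proves part (a). \qed

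\subsection{Proof of Part (b): A Stray Center}

Let $K=k-\ks+1>k/2$ and define $\Delta$ by $K=e^{0.057\Delta^2}$. For large $k$, $\Delta$ is large and $\Delta\ge\sqrt{\log k}$. The core instance has true means $0$ and $\Delta$ on the line, and $K+1$ centers $\beta_1,\dots,\beta_K,\gamma$. Define
\begin{align*}
\Omega&=\{\max_i|\beta_i|\le0.2\Delta,\ |\gamma-\Delta|\le1\},\\
U&=\{0.02\Delta<\max_i|\beta_i|<0.2\Delta,\ |\gamma-\Delta|<1\}.
\end{align*}
At each point of $U$, some center is at distance more than $\Delta/50$ from each of $0$, $\Delta/2$ and $\Delta$. So it suffices to prove that all minimizers over $\Omega$ lie in $U$, and then to apply Lemma~\ref{lem:pad} if $\ks>2$.

Write $g=K^{-1}\sum_i\phi_{\beta_i}$. Up to an additive constant, twice the loss equals
\[
\widetilde L=\KL(\phi_0\|g)+\tfrac12(\gamma-\Delta)^2-J_1-J_2,
\]
where
\[
J_1=\int\phi_0\log\Big(1+\frac{\phi_\gamma}{Kg}\Big)\ge0,\qquad J_2=\int\phi_\Delta\log\Big(1+\frac{Kg}{\phi_\gamma}\Big)\ge0.
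\]
All $O(\Delta)$ terms below are uniform on $\Omega$.

\paragraph{Step 1: an upper bound on $J_1+J_2$.}
Let $Z=\sum_ie^{|\beta_i|\Delta/2}$. We claim that on $\Omega$
\begin{equation}\label{eq:J}
J_1+J_2\le e^{-\Delta^2/8+O(\Delta)}\sqrt Z.
\end{equation}
We use $\log(1+y)\le\sqrt y$ in both integrals. Since $\phi_\Delta\sqrt{\phi_0/\phi_\gamma}=e^{3\gamma^2/8-\gamma\Delta/2}\phi_{\Delta-\gamma/2}$, Jensen's inequality gives
\[
J_2\le e^{3\gamma^2/8-\gamma\Delta/2}\Big(\int\phi_{\Delta-\gamma/2}\frac{Kg}{\phi_0}\Big)^{1/2}=e^{3\gamma^2/8-\gamma\Delta/2}\Big(\sum_ie^{\beta_i(\Delta-\gamma/2)}\Big)^{1/2}.
\]
By convexity, $g^{-1/2}\le K^{-1}\sum_i\phi_{\beta_i}^{-1/2}$, and so
\[
J_1\le K^{-1/2}\max_i\int\phi_0\sqrt{\phi_\gamma/\phi_{\beta_i}}=K^{-1/2}\max_ie^{-\gamma^2/8-\gamma\beta_i/4+3\beta_i^2/8}.
\]
Now \eqref{eq:J} follows from $|\gamma-\Delta|\le1$ and $e^{3\beta_i^2/8}\le e^{0.015\Delta^2}\le\sqrt K$.

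\paragraph{Step 2: one stray center lowers the loss.}
Take $\gamma=\Delta$, $\beta_1=0.15\Delta$ and all other $\beta_i=0$. Then $g\ge\phi_0/2$, so
\[
\KL(\phi_0\|g)\le\int\frac{(\phi_0-g)^2}g\le2K^{-2}e^{\beta_1^2}=2e^{-0.0915\Delta^2}.
\]
On $\{x\le0.575\Delta\}$ we have $Kg\ge\phi_{\beta_1}\ge\phi_\Delta$. Hence
\[
J_2\ge(\log2)\,\Phi(-0.425\Delta)=e^{-0.0903125\Delta^2+O(\Delta)}.
\]
It follows that $\min_\Omega\widetilde L\le-e^{-0.091\Delta^2}$.

If $\max_i|\beta_i|\le0.02\Delta$, then $Z\le e^{0.067\Delta^2}$, and \eqref{eq:J} gives $\widetilde L\ge-e^{-0.0915\Delta^2+O(\Delta)}$. Such a point is not a minimizer. Everywhere on $\Omega$ we have $Z\le e^{0.157\Delta^2}$, so $J_1+J_2=o(1)$. Thus a point with $|\gamma-\Delta|=1$ has $\widetilde L>0$ and is not a minimizer either.

\paragraph{Step 3: no center reaches the boundary.}
Suppose that $\max_i|\beta_i|=0.2\Delta$. Let $E=\{x:|x|>0.38\Delta\}$, $q=\int_E\phi_0$ and $h(b)=\int_E\phi_b-q$. The function $h$ is even and nonnegative. Gaussian tail estimates give $q=e^{-0.0722\Delta^2+O(\Delta)}$ and
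\[
h(b)=e^{-(0.38\Delta-b)^2/2+O(\Delta)}\qquad\text{for }0.02\Delta\le b\le0.2\Delta.
\]
Set
\[
\nu=\sum_i\frac{h(\beta_i)}{h(0.2\Delta)}\ge1,\qquad\delta=\frac{h(0.2\Delta)}K=e^{-0.0732\Delta^2+O(\Delta)}.
\]
Then $\int_Eg=q+\nu\delta$. Using $\KL(\phi_0\|g)\ge\int(\sqrt g-\sqrt{\phi_0})^2$ and the triangle inequality in $L^2(E)$,
\[
\KL(\phi_0\|g)\ge\big(\sqrt{q+\nu\delta}-\sqrt q\big)^2\ge\frac{\nu^2\delta^2}{4(q+\nu\delta)}\ge\frac{\nu\delta^2}{4(q+\delta)}=\nu e^{-0.0742\Delta^2+O(\Delta)}.
\]

On the other hand, $b\mapsto b\Delta/2+(0.38\Delta-b)^2/2$ is increasing for $b\ge0$. Hence $e^{b\Delta/2}\le e^{0.1\Delta^2+O(\Delta)}h(b)/h(0.2\Delta)$ for $0.02\Delta\le b\le0.2\Delta$. Summing over the centers gives $Z\le e^{0.067\Delta^2}+\nu e^{0.1\Delta^2+O(\Delta)}$, and \eqref{eq:J} yields
\[
J_1+J_2\le\sqrt\nu\,e^{-0.075\Delta^2+O(\Delta)}.
\]
Since $\nu\ge1$, we get $\widetilde L>0$ for large $\Delta$. All minimizers over $\Omega$ therefore lie in $U$. \qed

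\appendix

\section{Deferred Proof of Proposition~\ref{prop:far}}

Write $R=R_{si}$. By \eqref{eq:r}, $R\ge C_0$ and $k\le e^{R^2/C_0^2}$. For large $C_0$, Lemma~\ref{lem:basic}(a) therefore gives
\begin{equation}\label{eq:negl}
R^2e^{-2R^2/5}+ke^{-R^2}\le k^{-1}e^{-R^2/4}\le p_{si}\le m_i.
\end{equation}

Let $v=(\beta_i-\ts_s)/R$. Then $\langle\beta_i-\sx,v\rangle=R-\langle\sz,v\rangle\ge R/10$, except on an event of $\P_s$-probability at most $e^{-2R^2/5}$. By \eqref{eq:second} and \eqref{eq:negl},
\[
w_{si}R^2\le100m_i+R^2e^{-2R^2/5}\le101m_i.
\]

Next, \eqref{eq:grad} gives $F_{si}\le\sum_{j\ne i}\E_s[\Psi_i\Psi_j]\|\beta_i-\beta_j\|^2$. The indices with $R_{sj}\le4R$ have $\|\beta_i-\beta_j\|\le5R$, so they contribute at most $25R^2w_{si}$. For any other $j$, put $y=R_{sj}-R>3R$. Then $\|\beta_i-\beta_j\|\le2y$. By Lemma~\ref{lem:basic}(b), the corresponding term is at most $4y^2e^{-y^2/8}\le e^{-y^2/9}\le e^{-R^2}$. Hence $F_{si}\le25R^2w_{si}+ke^{-R^2}\lesssim m_i$.

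Multiplying the bound of Lemma~\ref{lem:iso} by $R$ and inserting these two estimates gives \eqref{eq:key}. Its last inequality uses $\pb_{si}\le1/2$. \qed

\section{Deferred Proof of Proposition~\ref{prop:total}}

Fix $j$ with $\beta_j\ne\beta_i$ and let $v=(\beta_i-\beta_j)/\|\beta_i-\beta_j\|$. If $x\in\cL_i$, then $\psi_i(x)\ge1/2\ge\psi_j(x)$, so $x$ is at least as close to $\beta_i$ as to $\beta_j$. This means that $\langle x-\beta_j,v\rangle\ge\|\beta_i-\beta_j\|/2$. Apply \eqref{eq:second} to the center $j$ and use $1-\Psi_j\ge\Psi_i$:
\[
\|\beta_i-\beta_j\|^2\sum_s\E_s\big[\Psi_i\Psi_j\ind\{\sx\in\cL_i\}\big]\le4m_j.
\]
Summing over $j$ and using \eqref{eq:grad}, we get $\sum_sF_{si}\le4\sum_jm_j=4\ks$. \qed

\section{Deferred Proof of Proposition~\ref{prop:balance}}

Fix a unit vector $v$. By \eqref{eq:first},
\[
\sum_{s\in\cO_i}\langle\ts_s-\beta_i,v\rangle=\sum_s\xi_s,\qquad\xi_s:=\E_s\big[(\ind\{s\in\cO_i\}-\Psi_i)\langle\sx-\beta_i,v\rangle\big].
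\]
When bounding a single $\xi_s$, we drop the indices from $p,\pb,w,F,R$.

\paragraph{Local pairs.}
Here $s\notin\cO_i$ and $R\le2r$. By Lemma~\ref{lem:basic}(c) and (a),
\[
|\xi_s|\le pR+2p\sqrt{\log(2/p)}\le p\big(2R+2\sqrt{\log(2k)}\big)\le5rp.
\]
These pairs contribute at most $5rm_i$.

\paragraph{Non-local pairs.}
Let $H_s=\E_s[\Psi_i(1-\Psi_i)\langle\sx-\beta_i,v\rangle^2]$, so that $\sum_sH_s\le m_i$ by \eqref{eq:second}. The triangle inequality in $L^2$ and Lemma~\ref{lem:basic}(c) give
\[
\sqrt w\,|\langle\ts_s-\beta_i,v\rangle|\le\sqrt{H_s}+2\sqrt{w\log(2/w)}.
\]
The variable $\ind\{s\in\cO_i\}-\Psi_i$ has constant sign, and its absolute value has mean $\pb$ by \eqref{eq:nonlocal}. Using Lemma~\ref{lem:basic}(c) again, and then $w\le\pb$,
\[
|\xi_s|\le\pb\,|\langle\ts_s-\beta_i,v\rangle|+2\pb\sqrt{\log(2/\pb)}\le\pb\sqrt{H_s/w}+4\pb\sqrt{\log(2/w)}.
\]
Since $\log(2/w)=\log(1/p)+\log(2p/w)\le\log(1/p)+p/w$, we obtain
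\[
|\xi_s|\le\frac{\pb}{\sqrt w}\big(\sqrt{H_s}+4\sqrt p\big)+4\pb\sqrt{\log(1/p)}.
\]

We have $R>r$, and $\log(1/p)\le\min\{R^2,\log(1/\pb)\}$ by Lemma~\ref{lem:basic}(a) and $\pb\le p$. Lemma~\ref{lem:iso} and Proposition~\ref{prop:far} thus give
\[
\frac{\pb}{\sqrt w}\lesssim\sqrt w+\sqrt F\lesssim\sqrt{m_i},\qquad\pb\sqrt{\log(1/p)}\lesssim wR+\sqrt{wF}\lesssim\frac{m_i}r.
\]
By Cauchy--Schwarz and \eqref{eq:r},
\[
\sum_{s:\,(s,i)\text{ non-local}}|\xi_s|\lesssim\sqrt{m_i}\sum_s\big(\sqrt{H_s}+\sqrt{p_{si}}\big)+\frac{\ks m_i}r\lesssim\sqrt{\ks}\,m_i\le\frac{rm_i}{C_0}.
\]
For large $C_0$ these pairs contribute at most $rm_i$. As $v$ was arbitrary, the proposition follows. \qed

\section{Deferred Proof of Proposition~\ref{prop:round}}

By \eqref{eq:nonlocal} and $\mu_i\le m_i/2$,
\begin{equation}\label{eq:mass}
m_i\le2(n_i+|\cO_i|)\qquad\text{for }i\in\cG.
\end{equation}

\paragraph{Step 1: matching.}
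Make $\lfloor n_i\rfloor$ copies of each $i\in\cG$ and join each copy to the partners of $i$. Let $\mathcal I\subseteq\cG$, and let $N(\mathcal I)$ be the set of all partners of its members. Then
\[
\sum_{i\in\mathcal I}\lfloor n_i\rfloor\le\sum_{s\in N(\mathcal I)}\sum_{i\in[k]}p_{si}=|N(\mathcal I)|.
\]
By Hall's marriage theorem, all copies can be matched to distinct components. Send each unmatched component of $\cC$ to any of its partners in $\cG$. This defines a map $\tau:\cC\to\cG$ such that $(s,\tau(s))$ is local and $|\tau^{-1}(i)|\ge\lfloor n_i\rfloor$. Let $\cA_i=\cW_i\cup\tau^{-1}(i)$. By \eqref{eq:mass}, $m_i\le2(|\cA_i|+1)$.

Let $\cS$ be a nonempty set obtained from $\cA_i$ by deleting at most one element of $\tau^{-1}(i)$. Then $m_i\le2(|\cS|+2)\le6|\cS|$, and hence
\begin{equation}\label{eq:44}
\|\beta_i-\tb(\cS)\|\le\frac{7rm_i+2r|\cS|}{|\cS|}\le44r.
\end{equation}

\paragraph{Step 2: centers that received nothing.}
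Suppose that $j\in\cG$ has $\cA_j=\emptyset$. Then $\cO_j=\emptyset$, so $n_j>0$ by \eqref{eq:mass}. Choose a partner $s$ of $j$ and attach $j$ to the center $\tau(s)$. Let $\cJ_i$ be the set of centers attached to $i$. Each $j\in\cJ_i$ has $\|\beta_j-\beta_i\|\le4r$. Therefore $R_{sj}\le6r$ for \emph{every} $s\in\tau^{-1}(i)$.

\paragraph{Step 3: the blocks.}
For each $i\in\cG$ with $\cA_i\ne\emptyset$, form blocks as follows.
\begin{itemize}
\item If $\cJ_i=\emptyset$, form $(\{i\},\cA_i)$.
\item If $\cJ_i\ne\emptyset$ and $|\cA_i|=1$, form $(\{i\}\cup\cJ_i,\cA_i)$. In this case $\cA_i=\tau^{-1}(i)$.
\item If $\cJ_i\ne\emptyset$ and $|\cA_i|\ge2$, choose $s_i\in\tau^{-1}(i)$ and form $(\cJ_i,\{s_i\})$ and $(\{i\},\cA_i\setminus\{s_i\})$.
\end{itemize}
These blocks are a simple decomposition of the required pair of sets. Claims (a) and (b) follow from \eqref{eq:44} and Step~2.

For (c), let $s$ be the common partner. Then $\cA_i,\cA_j\subseteq\{s\}$. If $\tau(s)\notin\{i,j\}$, both centers belong to $\cJ_{\tau(s)}$. If, say, $\tau(s)=i$, then $j\in\cJ_i$ and the second case above applies. Either way $i$ and $j$ share a block. \qed

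\section{Deferred Proof of Proposition~\ref{prop:shared}}

The covered components contribute at most $\ks ke^{-r^2/8}\le\ks/r$ to $\sum_i\mu_i$. From now on $s$ ranges over remote components only.

\paragraph{Step 1: reduction to a variance bound.}
Define
\[
w_s=\sum_iw_{si},\qquad c_s=\frac1{w_s}\sum_iw_{si}\beta_i,\qquad V_s=\sum_iw_{si}\|\beta_i-c_s\|^2.
\]
Proposition~\ref{prop:far} gives $\sum_iw_{si}R_{si}^2\lesssim\ks$. Hence $w_s\lesssim\ks/r^2$ and $V_s\lesssim\ks$. By \eqref{eq:grad},
\[
\sum_iF_{si}\le\sum_{i\ne j}\E_s[\Psi_i\Psi_j]\big(2\|\beta_i-c_s\|^2+2\|\beta_j-c_s\|^2\big)=4V_s.
\]
Lemma~\ref{lem:iso} and Cauchy--Schwarz now give
\[
\sum_s\sum_i\pb_{si}\lesssim\sum_s\big(w_s+\sqrt{w_sV_s}\big)\lesssim\frac{\ks^2}{r^2}+\Big(\ks\sum_sw_sV_s\Big)^{1/2}.
\]
As $r\ge\sqrt{\ks}$, it suffices to prove $\sum_sw_sV_s\lesssim\ks^2r^{-2}\log\ks$.

The components with $w_s\le r^{-2}$ contribute $\lesssim\ks^2/r^2$ to this sum. The others fall into $O(\log\ks)$ classes of the form $\mathcal D=\{s:t<w_s\le2t\}$ with $t\lesssim\ks/r^2$. It is therefore enough to show, for each nonempty class,
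\begin{equation}\label{eq:class}
\sum_{s\in\mathcal D}V_s\lesssim\ks+\frac{\ks^2}{r^2t}.
\end{equation}

\paragraph{Step 2: a bound in each direction.}
By \eqref{eq:second} and Lemma~\ref{lem:basic}(c), every unit vector $v$ satisfies
\begin{equation}\label{eq:frame}
\sum_sw_{si}\langle\ts_s-\beta_i,v\rangle^2\le m_i':=2m_i+8\sum_sw_{si}\log(2/w_{si}).
\end{equation}
By concavity, $\sum_iw_{si}\log(2/w_{si})\le w_s\log(2k/w_s)\le w_s\log(2k)+1$. This is $\lesssim1$, because $w_s\lesssim\ks/r^2$ and $r^2\ge\ks\log(2k)$. Hence $\sum_im_i'\lesssim\ks$.

\paragraph{Step 3: proof of \eqref{eq:class}.}
Give the space of real functions on $\mathcal D\times[k]$ the inner product with weights $w_{si}$. Let $P$ be the orthogonal projection onto functions of $s$ alone, and $Q$ the one onto functions of $i$ alone. Put $w^{(i)}=\sum_{s\in\mathcal D}w_{si}$. The ranges of $P$ and $Q$ have orthonormal bases $\ind_s/\sqrt{w_s}$ and $\ind_i/\sqrt{w^{(i)}}$, where $\ind_s$ and $\ind_i$ are the indicators of a row and a column. Since $w_{si}\lesssim m_i/r^2$ by Proposition~\ref{prop:far},
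\begin{equation}\label{eq:trace}
\tr(PQ)=\sum_i\sum_{s\in\mathcal D}\frac{w_{si}^2}{w_sw^{(i)}}\lesssim\sum_i\frac{m_i}{r^2t}=\frac{\ks}{r^2t}.
\end{equation}

Define a linear map $A$ from $\R^d$ to this space by $(Av)(s,i)=\langle\ts_s-\beta_i,v\rangle$. Write $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms. Since $((1-P)Av)(s,i)=\langle c_s-\beta_i,v\rangle$,
\[
\|(1-P)A\|_{\HS}^2=\sum_{s\in\mathcal D}V_s.
\]
Summing \eqref{eq:frame} over $i$ gives $\|A\|_{\mathrm{op}}^2\lesssim\ks$. By \eqref{eq:frame} and Cauchy--Schwarz, $\|A^*\ind_i\|^2\le w^{(i)}m_i'$. Therefore $\|QA\|_{\HS}^2\le\sum_im_i'\lesssim\ks$.

Let $\Pi$ be the projection onto the orthogonal complement of $\ran Q$ inside $\ran P+\ran Q$. Comparing dimensions gives
\[
\tr\Pi\le\tr P=\tr(P(Q+\Pi)),\qquad\text{so}\qquad\|(1-P)\Pi\|_{\HS}^2=\tr\Pi-\tr(P\Pi)\le\tr(PQ).
\]
Each $Av$ is a function of $s$ minus a function of $i$, so $A=QA+\Pi A$. Using \eqref{eq:trace},
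\[
\|(1-P)A\|_{\HS}\le\|QA\|_{\HS}+\|(1-P)\Pi\|_{\HS}\|A\|_{\mathrm{op}}\lesssim\sqrt{\ks}+\frac{\ks}{r\sqrt t}.
\]
Squaring proves \eqref{eq:class}. \qed

\end{document}
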